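# Programmable Curl Descent: Universal Learning Dynamics in Linear Networks with Nearly Equal Synaptic Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Curl descent, introduced by Ninou, Kadmon and Cayco-Gajic, reverses the gradient update at the synapses of selected neurons. We ask which long-term dynamics it can generate in a two-layer linear network with whitened inputs and one output. The answer depends on whether all synapses learn at exactly the same speed. If they do, and only one layer contains flipped neurons, every recurrent trajectory has a closure of dimension at most three, whatever the size of the network. Arbitrarily small differences in speed remove this restriction. Given any smooth inward-pointing vector field on an $n$-dimensional ball, we construct a network with $2n$ hidden neurons and one flipped input neuron whose slow dynamics, on a locally attracting invariant manifold, approximate that field as closely as desired. The field is encoded in the learning rates, which all lie arbitrarily close to one. The number of inputs depends on the field and the accuracy. The same invariant manifolds occur in larger networks with unit rates and synapse-specific signs, although we do not prove that they remain attracting there.

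## 1 Introduction

Two-layer linear networks are the standard solvable model of learning [17]. Ninou, Kadmon and Cayco-Gajic [14] used them to study sign-diverse plasticity. They determined when flipped neurons destabilize the zero-error solutions, and observed chaotic weights in simulations with flips in the hidden layer.

This raises a question that stability analysis does not address: how large is the repertoire of the rule? Complicated dynamics are easy to obtain when the objective can be designed freely. Here the objective is fixed. It is the quartic $\frac12\|s-W_2W_1\|^2$, which has no spurious local minima, and the only freedom lies in the sign and speed of each synapse.

**Our results are the following:**

- With equal learning rates, recurrent dynamics have dimension at most three when one layer contains flipped neurons, and at most six when both do (Theorem 1).
- With one flipped input neuron, sufficiently many ordinary inputs, and suitably chosen rates arbitrarily close to one, the slow dynamics approximate any smooth inward-pointing vector field on a ball (Theorem 2). Six hidden neurons suffice to approximate the Lorenz equations.
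- Such networks have attractors with arbitrarily many positive Lyapunov exponents (Corollary 3).
- In a larger network, synapse-specific signs can replace unequal rates on an invariant subspace (Theorem 4).

All proofs are in the Supplementary Material.

## 2 Curl descent with synapse-specific learning rates

The student has hidden weights $W=W_1\in\mathbb R^{N\times M}$ and readout weights $u=W_2^\top\in\mathbb R^N$. The teacher is a vector $s\in\mathbb R^M$. For whitened inputs, the error is $e=s-W^\top u$ and the loss is $\mathcal L=\frac12|e|^2$. We number the inputs $i=0,\dots,M-1$ and study

$$
\dot W_{ji}=d_{1,i}\,\eta_{ji}\,u_je_i,\qquad \dot u_j=d_{2,j}\sum_iW_{ji}e_i .\tag{1}
$$

The signs $d_{1,i},d_{2,j}\in\{\pm1\}$ form the diagonal matrices $D_1,D_2$, and $\eta_{ji}>0$ is the learning rate of one synapse. The curl flow of [14] is the case $\eta_{ji}\equiv1$.

**No flips.** If all signs are positive, then $\dot{\mathcal L}=-\sum\dot W_{ji}^2/\eta_{ji}-|\dot u|^2$. Every $\omega$-limit set then consists of equilibria, whatever the rates.

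**Conservation laws.** Let $D_2=I$. With equal rates, the whole matrix $uu^\top-WD_1W^\top$ is conserved. With unequal rates its off-diagonal entries can drift, while the quantities

$$
C_j=u_j^2-\sum_i d_{1,i}W_{ji}^2/\eta_{ji}\tag{2}
$$

remain conserved. Our construction controls this drift.

## 3 Analytical results

### 3.1 Equal rates allow only low-dimensional dynamics

**Theorem 1.** *Let $\eta_{ji}\equiv1$, with arbitrary $M$, $N$ and $s$. Every orbit of (1) contained in an $\omega$-limit set, and in particular every recurrent orbit, has a closure of Hausdorff dimension at most $6$. If $D_1=I$ or $D_2=I$, the dimension is at most $3$.*

Two monotone quantities confine the error on such an orbit to the plane spanned by $s$ and $D_1s$. All hidden neurons with the same sign are then moved by one element of a three-dimensional group.

The simulations in [14] use a finite training set and renormalize the weights, so Theorem 1 does not apply to them. It does show that the underlying curl flow has no chaos of the extensive kind found in random recurrent networks [19].

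### 3.2 Toy example: One pair of hidden neurons

Take two hidden neurons and a single flipped input, with $s_0=1$ and both rates equal to $\omega^2$. At small amplitude each neuron oscillates:

$$
u_j=R\cos\vartheta_j,\qquad W_{j0}=-\omega R\sin\vartheta_j,\qquad \dot\vartheta_j=\omega e_0 .
$$

These orbits surround the center that [14] found at the origin. The phase difference $x$ between the two neurons is conserved.

Now add an ordinary input with a small teacher coefficient $\sigma$ and rates $\eta_+,\eta_-$. Its synapses chase the oscillating readouts, and this slows each neuron in proportion to the corresponding rate. On average,

$$
\dot x\approx-\sigma^2(\eta_+-\eta_-)\,\mathcal A(x).
$$

If $\eta_\pm\approx\eta$ and the small modulation of $e_0$ is neglected, the expansion in Section B.4 gives

$$
\mathcal A(x)=\frac1{2\omega}\Big(1-\frac{7g^2}{6\omega^2}\cos^2x+O(g^3)\Big),\qquad g=R^2\eta .
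$$

The difference of the rates sets the sign and size of the drift, and their common value sets its shape. Contributions from different inputs add. With $n$ pairs oscillating at different frequencies, one input can respond to all $n$ phase differences while driving only one of them.

### 3.3 Networks with many inputs

The main step is to show that the available shapes span a dense space of functions. This gives the following theorem. Any ball can be moved into $(0,\pi/2)^n$ by an affine change of variables, so its position is no restriction.

**Theorem 2.** *Let $\mathcal B\subset(0,\pi/2)^n$ be a closed ball, and let $v$ be a smooth vector field on $\mathcal B$ that points strictly inward on its boundary. Let $r\ge1$ be an integer and $0<\varepsilon<1$. Take*

$$
N=2n,\qquad D_1=\operatorname{diag}(-1,1,\dots,1),\qquad D_2=I,\qquad s=(1,\sigma,\dots,\sigma).
$$

*There exist $M$, rational rates $\eta_{ji}\in(1-\varepsilon,1+\varepsilon)$, constants $R,h>0$, a vector $\omega\in\mathbb R^n$, and smooth maps $\tilde v,\Omega:\mathcal B\to\mathbb R^n$ with*

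$$
\|\tilde v-v\|_{C^r(\mathcal B)}<\varepsilon,
$$

*such that the following holds for all sufficiently small $\sigma>0$.*

*The level set $\{C_j=R^2\text{ for all }j\}$ contains a compact forward-invariant $C^{r+1}$ manifold $\Sigma\cong\mathcal B\times\mathbb T^n$. On $\Sigma$ we have $|e_0-1|<\varepsilon$. In suitable coordinates $(x,\phi)$, with $d\tau=e_0\,dt$ and $\delta=h\sigma^2$, the flow on $\Sigma$ is*

$$
\frac{dx}{d\tau}=\delta\big(\tilde v(x)+o(1)\big),\qquad
\frac{d\phi}{d\tau}=\omega+\delta\big(\Omega(x)+o(1)\big),\tag{3}
$$

*where the remainders tend to zero in $C^r$ as $\sigma\to0$.*

*Within the level set, every trajectory starting near the interior of $\Sigma$ converges exponentially to $\Sigma$. The manifold persists under small changes of the $C_j$, the rates and the teacher. In particular, an open set of initial weights converges to such manifolds.*

Up to an error that vanishes with $\sigma$, the coordinate $x_k$ is the phase difference within the $k$-th pair of hidden neurons.

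**Corollary 3.** *For every $\nu\ge1$ and $0<\varepsilon<1$, some network as in Theorem 2 has a compact set, attracting within its level set, on which every trajectory has at least $\nu$ exponentially expanding directions. This set contains a recurrent orbit whose closure has Hausdorff dimension at least $\nu$.*

Thus no bound like that of Theorem 1 survives any positive tolerance on the rates.

**Signs can replace rates.** Ninou et al. proposed synapse-specific flips as an extension of their rule:

$$
\dot W_{ji}=S_{ji}u_je_i,\qquad \dot u=We,\qquad S_{ji}\in\{\pm1\}.\tag{4}
$$

**Theorem 4.** *Every system (1) with $D_2=I$ and rational rates in $(0,2)$ is linearly conjugate to the restriction of a larger system (4) to an invariant linear subspace. The invariant sets of Theorem 2 and Corollary 3 therefore also occur in (4).*

We make no claim about stability transverse to that subspace.

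## 4 Related work

**Learning dynamics in linear networks.** Gradient flow in this model has exact solutions for special initializations [17], and converges exponentially under conditions on the initial weights [12, 22]. The conserved matrix in Section 2 is a signed version of the imbalance matrix used in that literature. For curl descent, [14] gives local stability results and numerical evidence of chaos. We know of no earlier proof of chaos for sign-diverse learning on this loss.

**Descent-ascent dynamics.** Curl descent is a form of gradient descent-ascent. Cycles, recurrence and non-convergence are known for that method [13, 21]. The closest result in spirit is that of Andrade, Frongillo and Piliouras [2], who approximate general dynamical systems by replicator learning in suitably designed matrix games.

**Universality.** Arbitrary dynamics have been realized in competing populations [18], and broad classes of flows in potential wells [20]. Like [2], these constructions encode the target in freely chosen interactions. In Theorem 2 the loss depends on the target only through $M$, $N$ and the scalar $\sigma$.

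**Methods.** Phase reduction and averaging are standard for weakly coupled oscillators [8], and prescribing their phase interactions is the aim of synchronization engineering [9]. Lemma 1 is the persistent excitation argument of adaptive control [1]. Proving density by differentiating in a parameter follows [10]. Theorem 4 uses a synchrony subspace in the sense of [5]. The main new step is the density of the drifts that ordinary plastic inputs generate (Lemmas 2–5).

## 5 Discussion

Unequal rates alone give a gradient flow. A flipped input neuron alone gives recurrent dynamics of dimension at most three. Together they can approximate any smooth flow trapped in a ball, however small the spread of the rates. Biological synapses are unlikely to have exactly equal rates, so restrictions that rely on this equality should be applied to them with care.

The result is an existence theorem. The rates are engineered, and we give no bound on the number of inputs, the slowness of the drift or the size of the basin. The attractors lie at small weights, where the student does not fit the teacher. We do not know what randomly drawn rates typically produce, or whether the manifolds of Theorem 4 can be made attracting.

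# Supplementary Material

## A Equal rates: proof of Theorem 1

Write $s=s_++s_-$, where $s_\pm$ is supported on the inputs with $d_{1,i}=\pm1$. Let $\Pi_\pm$ be the orthogonal projection onto the vectors that are supported on those inputs and orthogonal to $s_\pm$. Since $\Pi_\pm W^\top u=-\Pi_\pm e$,

$$
\frac d{dt}\,\tfrac12\|W\Pi_\pm\|_F^2=\pm\,u^\top W\Pi_\pm e=\mp|\Pi_\pm e|^2 .
$$

A continuous function that is monotone along a trajectory is constant on its $\omega$-limit set. On any orbit in that set we therefore have $\Pi_\pm e=0$, and $W\Pi_\pm$ is constant.

Write $e=\alpha(t)\hat s_++\beta(t)\hat s_-$ with $\hat s_\pm=s_\pm/|s_\pm|$, omitting a term if $s_\pm=0$. The remaining variables are $u$, $p=W\hat s_+$ and $q=W\hat s_-$. They satisfy

$$
\dot p_j=\alpha u_j,\qquad \dot q_j=-\beta u_j,\qquad \dot u_j=d_{2,j}(\alpha p_j+\beta q_j).
$$

This linear equation depends on $j$ only through $d_{2,j}$, and it preserves the form $p_j^2-q_j^2-d_{2,j}u_j^2$. Its propagator lies in the orthogonal group of that form. This group has dimension at most $3$, and at most $1$ when $D_1=I$.

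The orbit therefore lies in a polynomial image of a product of such groups, one for each sign present in $D_2$. The image is semialgebraic. Its dimension is at most $6$ in general, at most $3$ if $D_2=I$, and at most $2$ if $D_1=I$. Taking the closure preserves semialgebraic dimension [11, Section 2.8], which equals Hausdorff dimension. $\square$

## B Nearly equal rates: proof of Theorem 2

We may decrease $\varepsilon$ so that every field within $\varepsilon$ of $v$ points strictly inward.

### B.1 Coordinates

Label the hidden neurons $j=(k,\pm)$ with $k=1,\dots,n$. Give both members of pair $k$ the rate $\eta_{j0}=\omega_k^2$, where the $\omega_k\in(0,2)$ are distinct, and write $\omega_j=\omega_k$. For $i\ge1$, set

$$
u_j=R\ell_j\cos\vartheta_j,\qquad W_{j0}=-\omega_jR\ell_j\sin\vartheta_j,\qquad W_{ji}=\sigma R\,\eta_{ji}Z_{ji}.
$$

By (2), the condition $C_j=R^2$ reads $\ell_j=(1+\sigma^2\sum_{i\ge1}\eta_{ji}Z_{ji}^2)^{1/2}$. Thus $(\vartheta,Z)$ are coordinates on the level set, and

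$$
e_0=1+\tfrac12R^2\sum_j\omega_j\ell_j^2\sin2\vartheta_j .
$$

We always take $R^2<\varepsilon/(4n)$. Then $|e_0-1|<\varepsilon/2$ when $Z$ is bounded and $\sigma$ is small.

The variable $\zeta_j=u_j-\mathrm iW_{j0}/\omega_j=R\ell_je^{\mathrm i\vartheta_j}$ satisfies

$$
\dot\zeta_j=\mathrm i\omega_je_0\zeta_j+\sum_{i\ge1}W_{ji}e_i .
$$

Define $\rho_i$ by $e_i=\sigma e_0\rho_i$, and let a prime denote $d/d\tau$. Then (1) becomes

$$
\begin{aligned}
\vartheta_j'&=\omega_j-\sigma^2\ell_j^{-1}\sin\vartheta_j\sum_{i\ge1}\eta_{ji}Z_{ji}\rho_i,\\
Z_{ji}'&=\ell_j\cos\vartheta_j\;\rho_i,\\
e_0\rho_i&=1-R^2\sum_j\eta_{ji}\ell_j\cos\vartheta_j\,Z_{ji}.
\end{aligned}\tag{5}
$$

This system is smooth in $\sigma^2$, including at $\sigma=0$. Finally, write

$$
\vartheta_{k\pm}=\phi_k\pm x_k/2,\qquad x\in(0,\pi/2)^n,\quad\phi\in\mathbb T^n=(\mathbb R/2\pi\mathbb Z)^n .
$$

Below, $\langle\cdot\rangle$ denotes the mean over $\phi$, and $\partial=\omega\cdot\nabla_\phi$.

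### B.2 The response of one input

At $\sigma=0$ we have $x'=0$ and $\phi'=\omega$, and the ordinary inputs decouple from each other. Drop the index $i$, and put $c=(\cos\vartheta_j)_j$ and $\Gamma=\operatorname{diag}(R^2\eta_j)$. Then

$$
Z'=c\rho,\qquad e_0\rho=1-c^\top\Gamma Z,\qquad e_0=1+R^2\sum_k\omega_k\cos x_k\sin2\phi_k .\tag{6}
$$

**Lemma 1.** *Equation (6) has a unique solution that is bounded for all $\tau\in\mathbb R$. It has the form $Z=\mathcal Z(x,\phi)$, with $\mathcal Z$ smooth in $(x,\phi,\omega,\eta)$. All other solutions approach it exponentially, uniformly on compact parameter sets.*

*Proof.* The difference $Y$ of two solutions satisfies

$$
\tfrac12(Y^\top\Gamma Y)'=-(c^\top\Gamma Y)^2/e_0 .
$$

If the right side vanishes on an interval, then $Y$ is constant there and $c(\tau)^\top\Gamma Y=0$. The $2n$ functions $\cos(\omega_k\tau+\phi_k\pm x_k/2)$ are linearly independent, because the frequencies are distinct and $\sin x_k\neq0$. Hence $Y=0$.

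The time-one propagator of the homogeneous equation is therefore a strict contraction in the $\Gamma$-norm, uniformly on compact sets. If $\Phi$ denotes the propagator, the bounded solution is

$$
\mathcal Z=\int_{-\infty}^0\Phi(0,\tau)\,\frac{c(\tau)}{e_0(\tau)}\,d\tau .
$$

Each parameter derivative of the integrand is bounded by a polynomial in $|\tau|$ times a decaying exponential. This gives smoothness. $\square$

From here through B.5, $Z$ and $\rho$ are evaluated on this solution.

**Lemma 2.** *The mean $\mathcal A_k=\langle\sin\vartheta_{k\pm}\,Z_{k\pm}\,\rho\rangle$ is the same for both members of pair $k$, even when their rates differ.*

*Proof.* Since $\sin x_k\ne0$, there is a unique complex function $b_k$ with $Z_{k\pm}=\operatorname{Re}(e^{\pm\mathrm ix_k/2}b_k)$. By (6), $\partial b_k=e^{\mathrm i\phi_k}\rho$. For $B=e^{\pm\mathrm ix_k/2}b_k$, integration by parts gives

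$$
\mathcal A_k=\langle\operatorname{Re}B\;\operatorname{Im}\partial B\rangle=\tfrac12\operatorname{Im}\langle\bar B\,\partial B\rangle=\tfrac12\operatorname{Im}\langle\bar b_k\,\partial b_k\rangle .\tag{7}
$$

The last expression does not depend on the sign. $\square$

By (5), the mean of the order-$\sigma^2$ term of $x_k'$ is therefore

$$
-\sum_{i\ge1}(\eta_{k+,i}-\eta_{k-,i})\,\mathcal A_k(x;\eta_{\cdot i}).\tag{8}
$$

### B.3 Analytic continuation in the rates

In B.3 and B.4 we make two temporary restrictions. The rates are equal within each pair, and we write $g_k=R^2\eta_{k\pm}$. The frequencies are $\omega_k=p_k/Q$, with $Q$ a positive integer and the $p_k$ distinct odd integers.

Call a function of $\phi$ even or odd according to its behavior under $\phi\mapsto\phi+(\pi,\dots,\pi)$. An odd function has only Fourier modes $m$ with $\sum m_k$ odd, and these satisfy $|m\cdot\omega|\ge1/Q$. So $\partial^{-1}$ is bounded and skew-adjoint on the odd functions in $L^2(\mathbb T^n)$.

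By uniqueness in Lemma 1, $Z$ is odd and $\rho$ is even. Equation (6) becomes

$$
\Big(e_0+\sum_lg_l\mathcal K_l\Big)\rho=1,\qquad
\mathcal K_lf=\sum_\pm\cos\vartheta_{l\pm}\;\partial^{-1}(\cos\vartheta_{l\pm}\,f).\tag{9}
$$

Each $\mathcal K_l$ is bounded and skew-adjoint on even functions, and $e_0\ge\frac12$. By the Lax–Milgram lemma, the operator in (9) is invertible for every $g\in\mathbb R^n$.

We now treat $g$ and $R$ as independent parameters, with $R$ entering only through $e_0$. The operator depends analytically on $(x,g,R)$. Hence (7) and (9), with $b_k=\partial^{-1}(e^{\mathrm i\phi_k}\rho)$, define a jointly real-analytic function $A_k(x;g,R)$. Its domain includes $g=0$ and $R=0$, and it equals $\mathcal A_k$ when $g=R^2\eta$.

For a multi-index $\beta$, let $P^R_{k,\beta}(x)$ be the Taylor coefficient of $g^{2\beta}$ in $A_k$ at $g=0$.

**Lemma 3.** *Fix $R$ and a nonempty open set $O\subset\mathbb R^n$. The closed span of $\{A_k(\cdot\,;g,R):g\in O\}$ in $C^r(\mathcal B)$ contains every $P^R_{k,\beta}$. Moreover, $P^R_{k,\beta}\to P^0_{k,\beta}$ in $C^r(\mathcal B)$ as $R\to0$.*

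*Proof.* Let $T$ be a continuous functional that vanishes on the span. The function $g\mapsto T(A_k(\cdot\,;g,R))$ is analytic on $\mathbb R^n$ and vanishes on $O$, so it vanishes identically. Hence $T(P^R_{k,\beta})=0$, and the Hahn–Banach theorem gives the first claim. The second follows from joint analyticity. $\square$

### B.4 The Taylor coefficients span all polynomials

**Lemma 4.** *Put $y_l=\cos^2x_l$. Then $P^0_{k,\beta}$ is a polynomial in $y$ of degree at most $\beta_l$ in each $y_l$. The coefficient of $y^\beta$ is a rational function of $\omega$ that is not identically zero.*

*Proof.* **Expansion in lattice walks.** Let $E_m=e^{2\mathrm im\cdot\phi}$ for $m\in\mathbb Z^n$, and let $1_l$ be the $l$-th basis vector. Expanding the cosines in (9) gives

$$
-\mathcal K_lE_m=\frac{\mathrm i}2\sum_\pm\frac{E_m+\cos x_l\;E_{m\pm1_l}}{(2m\pm1_l)\cdot\omega}.
$$

At $R=0$ and for small $g$,

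$$
\rho=\sum_{a\ge0}\Big(-\sum_lg_l\mathcal K_l\Big)^a1=\sum_m\rho_mE_m ,
$$

and (7) gives

$$
A_k=\frac12\sum_m\frac{|\rho_m|^2}{(2m+1_k)\cdot\omega}.
$$

Thus $\rho_m$ is a sum over walks from $0$ to $m$. Each factor $g_l$ comes either with a pause, or with a step in direction $l$ and a factor $\cos x_l$.

A term of $|\rho_m|^2$ joins two such walks into a closed walk with a marked time. A closed walk has an even number of steps in each direction. This proves the first claim.

The coefficient of $y^\beta$ comes from closed walks $m^0=0,m^1,\dots,m^{2|\beta|}=0$ with no pauses and exactly $2\beta_l$ steps in direction $l$. It equals $\frac12(-\frac14)^{|\beta|}J(\omega)$, where

$$
J(\omega)=\sum_{\text{walks}}\ \sum_{a=0}^{2|\beta|}\frac{(-1)^a}{(2m^a+1_k)\cdot\omega}\prod_{t=0}^{2|\beta|-1}\frac1{(m^t+m^{t+1})\cdot\omega}.
$$

This is a rational function of $\omega$. To show that it is nonzero, we may examine it at any frequencies.

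**Reduction to a tree.** Relabel so that $k=1$. Put $\omega_l=\Lambda^l$, multiply $J$ by $\omega_1\prod_l\omega_l^{2\beta_l}$, and let $\Lambda\to\infty$. The edge $\{m,m+1_l\}$ then has weight

$$
\frac{\omega_l}{(2m+1_l)\cdot\omega}\ \longrightarrow\
\begin{cases}1/(2m_l+1)&\text{if }m_{l+1}=\dots=m_n=0,\\0&\text{otherwise.}\end{cases}
$$

The surviving edges form a tree. It consists of the axis $\mathbb Z1_1$, with identical weighted subtrees attached at its sites. The mark survives only at axis sites $z1_1$. Since $a\equiv z\pmod 2$, it contributes $(-1)^z/(2z+1)$ there.

A closed walk on a tree crosses each edge an even number of times, so we may replace the edge weights by their absolute values.

Each marked closed walk decomposes uniquely into a marked closed walk of length $2\beta_1$ on the axis and $2\beta_1+2$ closed walks in the attached subtrees. There is one subtree walk, possibly empty, for each visit of the axis walk, and there are two at the marked visit. Their total weight is a number $H>0$ that does not depend on the axis walk. The limit is therefore

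$$
H\sum_{z\in\mathbb Z}\frac{(-1)^zT_z}{2z+1},\qquad T_z=\sum_{a+b=2\beta_1}G_a(z)G_b(z).
$$

Here $G_a(z)\ge0$ is the total weight of the $a$-step walks from $0$ to $z$ on the axis:

$$
G_0(z)=\mathbf 1_{z=0},\qquad G_{a+1}(z)=\frac{G_a(z-1)}{|2z-1|}+\frac{G_a(z+1)}{|2z+1|}.
$$

**Positivity.** We have $G_a(-z)=G_a(z)$. We also have $G_a(z+2)\le G_a(z)$ for $z\ge0$. This follows by induction on $a$, comparing the two recursions term by term and using $G_a(-1)=G_a(1)$ when $z=0$.

Hence $T_z\le T_0$ for even $z$, and $T_0>0$. Combining the terms $\pm z$ and discarding the nonnegative terms with odd $z$,

$$
\sum_{z\in\mathbb Z}\frac{(-1)^zT_z}{2z+1}
=T_0-2\sum_{z\ge1}\frac{(-1)^zT_z}{4z^2-1}
\ge T_0\Big(1-2\sum_{z\ge2}\frac1{4z^2-1}\Big)=\frac23T_0>0 .
$$

So $J\not\equiv0$. $\square$

### B.5 Choosing the rates

**Lemma 5.** *There exist $M$, $R$, $h$ and rational rates in $(1-\varepsilon,1+\varepsilon)$ such that the $\omega_k$ are rationally independent and (8) equals $h\tilde v_k$, with $\|\tilde v-v\|_{C^r(\mathcal B)}<\varepsilon$.*

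*Proof.* We make five successive approximations, each with $C^r$ error less than $\varepsilon/5$.

1. The map $x\mapsto y$ is a diffeomorphism on $(0,\pi/2)^n$. We can therefore approximate each $v_k$ by a polynomial in $y$, of degree at most some $L$ in each variable.

2. Frequency vectors of the form used in B.3 are dense. Choose one with all $\omega_k^2\in(1-\varepsilon,1+\varepsilon)$ at which the leading coefficients of Lemma 4 are nonzero for all $k$ and all $\beta\in\{0,\dots,L\}^n$. By triangularity, the $k$-th polynomial is a linear combination of the $P^0_{k,\beta}$. Choose $R>0$ so small that replacing these by the $P^R_{k,\beta}$ keeps the required accuracy.

3. Apply Lemma 3 with $O=R^2(1-\varepsilon,1+\varepsilon)^n$. This approximates the $k$-th component by a finite sum of terms $\lambda A_k(\cdot\,;R^2\eta,R)$, with $\lambda\in\mathbb R$ and $\eta\in(1-\varepsilon,1+\varepsilon)^n$.

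4. Create one ordinary input for each such term. Give it the rate $\eta_l$ at both members of each pair $l$, except at the neuron $(k,+)$, where the rate is $\eta_k-h\lambda$. By (8), this input contributes only to component $k$. By Lemma 1, its contribution divided by $h$ tends to $\lambda A_k(\cdot\,;R^2\eta,R)$ in $C^r$ as $h\to0$. Fix a small $h>0$.

5. By Lemma 1, (8) depends continuously on the rates and on $\omega$, with values in $C^r(\mathcal B)$. Replace the ordinary rates by nearby rationals. Replace each $\omega_k$ by a nearby rational multiple of the square root of the $k$-th prime. The $\omega_k^2$ are then rational, and the $\omega_k$ are rationally independent. $\square$

### B.6 The invariant manifold

We use the following case of the persistence theorem [4; 7, Theorem 4.1].

> Suppose a smooth flow acts isometrically on a compact invariant manifold without boundary, and contracts its normal directions exponentially. Then every sufficiently $C^{r+1}$-close vector field has a $C^{r+1}$ invariant manifold, which tends to the original one in $C^{r+1}$ as the perturbation vanishes. It attracts a neighborhood exponentially, and it persists in the same sense under further small perturbations.

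Fix the network of Lemma 5. To remove the boundary, let $x$ range over $\mathbb T^n$. Choose a smooth map $\chi:\mathbb T^n\to(0,\pi/2)^n$ that is the identity near $\mathcal B$. Write (5) in the variables $(x,\phi,Z)$, and replace $x$ by $\chi(x)$ on the right-hand sides.

At $\sigma=0$, the graph of $\mathcal Z(\chi(x),\phi)$ over $\mathbb T^{2n}$ is invariant and carries a translation flow. By Lemma 1 it is normally contracting. For small $\sigma$ it therefore persists as a nearby attracting graph. On this graph, (5) gives

$$
(x,\phi)'=(0,\omega)+\sigma^2\big(F(x,\phi)+o(1)\big)\quad\text{in }C^r,
$$

where $F$ is smooth and independent of $\sigma$. By (8) and Lemma 5, $\langle F\rangle=h(\tilde v,\Omega)$ on $\mathcal B$, for some smooth $\Omega$.

We now average [16]. Given $\kappa>0$, truncate the Fourier series of $F-\langle F\rangle$ in $\phi$ with $C^r$ error below $\kappa$. Since the $\omega_k$ are rationally independent, the truncation equals $\partial\Psi$ for a smooth $\Psi$. In the coordinates $(x,\phi)-\sigma^2\Psi(x,\phi)$, the vector field is

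$$
(0,\omega)+\sigma^2\big(\langle F\rangle+O(\kappa)+o(1)\big).
$$

Letting $\kappa\to0$ sufficiently slowly as $\sigma\to0$ gives (3), with a change of coordinates that tends to the identity.

Let $\Sigma$ be the part of the graph on which the new coordinate $x$ lies in $\mathcal B$. Since $\tilde v$ points strictly inward, $\Sigma$ is forward invariant for small $\sigma$. The modification $\chi$ has no effect near $\Sigma$, so invariance and attraction hold for the original system (1).

For fixed $\sigma>0$, small changes of the $C_j$, the rates or the teacher are small smooth perturbations of the vector field in the coordinates $(\vartheta,Z)$. The persistence theorem then gives the last assertion of Theorem 2. $\square$

## C High-dimensional chaos: proof of Corollary 3

Take the suspension flow of a hyperbolic automorphism of $\mathbb T^{2\nu}$ with $\nu$ expanding directions, and embed it in the interior of a ball $\mathcal B$. Extend it to a field $v$ that contracts strongly toward the embedded manifold and points inward on the boundary of $\mathcal B$. Then $v$ has a hyperbolic attractor with a $\nu$-dimensional unstable bundle.

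Apply Theorem 2 with $r=2$, decreasing $\varepsilon$ if necessary. By structural stability [6], $\tilde v$ has such an attractor too. Call it $X$.

The flow $x'=\tilde v(x)$, $\phi'=\Omega(x)$ acts on the torus fibers by translations. So $X\times\mathbb T^n$ is a partially hyperbolic attractor with a $\nu$-dimensional strong unstable bundle. This flow commutes with rotations of $\phi$. For large $T$, we can therefore choose a trapping region and invariant cone fields for its time-$T$ map that do not depend on $\phi$.

Apply Gronwall's inequality to (3) in the variables $(x,\phi-\omega\tau)$. It shows that the time-$T/\delta$ map of (3), followed by a rotation of $\phi$, converges in $C^1$ to that time-$T$ map as $\sigma\to0$. Trapping and cone conditions are $C^1$-open, and the rotation does not affect them. For small $\sigma$, the time-$T/\delta$ map thus has a partially hyperbolic attractor with $\nu$ uniformly expanding directions.

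A partially hyperbolic attractor of a $C^2$ diffeomorphism carries an ergodic invariant measure whose conditional measures on strong unstable manifolds are absolutely continuous [15; 3, Section 11.2]. The support of this measure has Hausdorff dimension at least $\nu$. Almost every point is recurrent and has an orbit dense in the support. Since $e_0$ is bounded above and away from zero, returning to the time $t$ changes none of these conclusions. $\square$

## D Synapse-specific signs: proof of Theorem 4

Let $q$ be four times a common denominator of the rates. Each number $q\,d_{1,i}\eta_{ji}/2$ is then an even integer of absolute value less than $q$. We can therefore choose functions $S_{ji}:\mathbb Z_q\to\{\pm1\}$ with

$$
\sum_{a\in\mathbb Z_q}S_{ji}(a)=q\,d_{1,i}\eta_{ji}/2 .
$$

Replace each hidden neuron $j$ by copies $(j,a)$ and each input $i$ by copies $(i,b)$, with $a,b\in\mathbb Z_q$. Give the synapse between them the sign $S_{ji}(a-b)$. With $\alpha=\sqrt{2/q}$, set

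$$
\hat s_{ib}=\alpha s_i,\qquad \hat u_{ja}=\alpha u_j,\qquad
\hat W_{ja,ib}=\frac{2S_{ji}(a-b)}{q\,d_{1,i}\eta_{ji}}\,W_{ji}.
$$

The map $(W,u)\mapsto(\hat W,\hat u)$ is linear and injective. Every row and every column of the block $(j,i)$ of $\hat W$ sums to $W_{ji}$. Hence $\hat e_{ib}=\alpha e_i$, and along any solution of (1),

$$
\dot{\hat u}_{ja}=\alpha(We)_j=(\hat W\hat e)_{ja},\qquad
\dot{\hat W}_{ja,ib}=\frac2qS_{ji}(a-b)\,u_je_i=S_{ji}(a-b)\,\hat u_{ja}\hat e_{ib}.
$$

This is system (4). $\square$
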